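# Cones of Convergence for Newton's Method at Singular Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a singular root, Newton's method is known to converge, under suitable hypotheses, from a cone about a line in the null space or from a cone about the whole null space. We ask how large a subspace such a cone can surround. The derivative is assumed Fredholm of index zero with nullity $n$, and the leading homogeneous term on the null space is assumed finite-to-one, as it is generically. For first order singularities the largest possible dimension is the Hurwitz–Radon number of $n$, except for $n=4,8,16$, where it is $n/2$. No choice of higher order terms can improve this. Outside these three dimensions the same number is exact for every odd order. We also show that a leading Schur complement of odd degree at least three can be invertible in every null direction exactly when $n=1,2,4$ or $8$.

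## 1. Introduction.

Let $F$ be a smooth map between real Banach spaces with $F(x^*)=0$, and consider the Newton iterates

$$x_{i+1}=x_i-F'(x_i)^{-1}F(x_i).\tag{1.1}$$

If $F'(x^*)$ has a null space $N$ of dimension $n\ge1$, then (1.1) may be undefined at points arbitrarily near the root. Convergence theorems for this situation, which go back to Rall [13] and Reddien [14], [15], therefore restrict the direction of the initial error. A typical starting region is the cone

$$W(M,\rho,\eta)=\{x:\ 0<\|x-x^*\|<\rho,\ \operatorname{dist}(x-x^*,M)<\eta\|x-x^*\|\}\tag{1.2}$$

about a subspace $M\subseteq N$.

Decker, Keller and Kelley [3] obtain the linear rate $d/(d+1)$, at a singularity of order $d$, for two choices of $M$. Their Theorems 5.1 and 5.9 take $M=N$, and they observe that for $d=1$ the hypothesis then forces $n\le2$. Their Theorem 5.21 takes $M$ to be a line. Related results are in [4], [7]. In finite dimensions, Griewank [6] showed that a regular singularity has a starlike domain of convergence omitting only a null set of directions. Starlike domains have since been obtained for perturbed Newton methods [9] and for semismooth derivatives [5]. Such a domain may shrink to the root near an omitted direction, so these results do not decide which cones (1.2) are available.

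Here we determine how far the line in [3, Theorem 5.21] can be enlarged. The answer involves the Hurwitz–Radon number

$$h(n)=8a+2^b,\qquad n=2^{4a+b}\cdot(\text{odd}),\quad 0\le b\le3,\tag{1.3}$$

which is at most $2\log_2n+2$. Suppose that $d$ is odd and that the leading term of $F$ on $N$ is finite-to-one. We show that if even the first Newton step is defined throughout (1.2), then $\dim M\le h(n)$. This bound is attained, with convergence, whenever $n\ne4,8,16$. In those three dimensions the exact values are $2,4,8$ for $d=1$, and $3,7,9$ for all large odd $d$. The finitely many remaining pairs $(n,d)$ are bounded but not determined. These bounds concern all points of a cone and do not exclude convergence from almost every point.

The topological tools are classical. Adams, Lax and Phillips [2] deduced from Adams' theorem [1] that a space of real $n\times n$ matrices whose nonzero members are invertible has dimension at most $h(n)$. Hopf [8] related symmetric bilinear maps to embeddings of projective spaces. Two further steps are needed here. First, higher order terms can make $F'$ invertible where its leading term is singular, so [2] does not apply. Second, the extremal matrix families of Hurwitz and Radon are in general not Jacobians, so they do not establish sharpness.

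In § 2 we fix notation and state the main theorem, and in § 3 we give the convergence estimate. In § 4 we extract a condition on the leading term from invertibility of $F'$. For $d=1$ this gives a converse to [3, Theorem 5.21]. The dimension bounds are proved in § 5 and attained in § 6. In § 7 we treat the thinner regions of [3, Lemma 3.11], where null spaces of dimensions 4 and 8 become possible in odd order. Section 8 contains examples.

## 2. Cones about subspaces of the null space.

Throughout, $F'(x^*)$ is Fredholm of index zero. We take $x^*=0$ and write the domain as $X\oplus N$, with projections $P_X,P_N$ and components $x=\xi+y$. Composing $F$ on the left with an isomorphism does not change (1.1), so we may assume that $F$ maps into $X\oplus N$ and that $F'(0)=P_X$. We use a Euclidean norm $|\cdot|$ on $N$ and put $\|x\|=\|\xi\|+|y|$. As in [3], write

$$F'(x)=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad S(x)=D-CA^{-1}B.\tag{2.1}$$

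For small $x$, $F'(x)$ is invertible exactly when the Schur complement $S(x)$ is.

The root has *order* $d\ge1$ if $F$ is of class $C^{d+2}$,

$$P_NF^{(j)}(0)=0,\qquad 1\le j\le d,\tag{2.2}$$

and the *leading form*

$$Q:N\to N,\qquad Q(y)=\frac1{(d+1)!}P_NF^{(d+1)}(0)(y,\dots,y),\tag{2.3}$$

is not identically zero. For $d=1$, (2.2) is automatic. In the notation of [3] this is the case $d=\bar d\le c$, with $\bar D_d=Q'$. Taylor's theorem gives

$$\begin{gathered}A=I+O(\|x\|),\qquad B=O(\|x\|),\qquad C=O(\|x\|^d),\\ S(x)=Q'(y)+O(\|\xi\|\,\|x\|^{d-1}+\|x\|^{d+1}).\end{gathered}\tag{2.4}$$

We call $Q$ *nondegenerate* if each equation $Q(y)=z$ has finitely many solutions in $N$. By Bézout's theorem this holds when $Q$ has no nonzero complex zero, that is, when its resultant does not vanish. Nondegenerate forms therefore include an open dense set of full measure.

We consider three properties of a subspace $M\subseteq N$.

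- $M$ is *regular* if $Q'(u)$ is invertible for every nonzero $u\in M$.
- $M$ *carries a cone of convergence* if, for some $\rho,\eta>0$, the iterates (1.1) are defined and tend to $0$ for all $x_0\in W(M,\rho,\eta)$.
- $M$ *carries a cone of invertibility* if $F'$ is invertible throughout some $W(M,\rho,\eta)$.

Let $\mu(n,d)$ be the largest dimension of a subspace carrying a cone of convergence, over all roots of order $d$ with $\dim N=n$ and nondegenerate leading form.

**THEOREM 2.5.**

(i) *If $d$ is even, then $\mu(n,d)=n$.*

(ii) *If $d$ is odd and $n\ne4,8,16$, then $\mu(n,d)=h(n)$.*

(iii) *If $n=4,8$ or $16$, then $\mu(n,1)=n/2$. For these $n$ and every odd $d$,*

$$n/2\le\mu(n,d)\le\min(h(n),n-1),$$

*with equality on the right for all sufficiently large odd $d$.*

*The same statements hold with cones of invertibility in place of cones of convergence. They also hold for the largest dimension of a regular subspace, and in that case nondegeneracy need not be assumed.*

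The proof is completed in § 6.

## 3. Newton's method near a regular subspace.

For $\dim M=1$ the next result is essentially [3, Theorem 5.21], whose proof is omitted there; see also [6], [15]. Larger $M$ require no new idea. We include the argument for completeness.

**THEOREM 3.1.** *Let the root have order $d$ and let $M$ be regular. Then $M$ carries a cone of convergence, from which*

$$\lim_{i\to\infty}\frac{\|x_{i+1}\|}{\|x_i\|}=\frac d{d+1},\qquad \|P_Xx_{i+1}\|=O(\|x_i\|^2).\tag{3.2}$$

*Proof.* By compactness, $\|Q'(u)^{-1}\|=O(|u|^{-d})$ on $M\setminus\{0\}$. Hence (2.4) gives $\|S(x)^{-1}\|=O(\|x\|^{-d})$ on some cone $W_0=W(M,\rho_0,\eta_0)$.

Put $\lambda=d/(d+1)$, and let $x^+=\xi^++y^+$ be the Newton successor of $x\in W_0$. Then

$$F'(x)(x^+-\lambda y)=F'(x)\Big(\frac{x}{d+1}+\lambda\xi\Big)-F(x).$$

The $X$-component $f$ of the right side is $O(\|x\|^2)$. By (2.2) and Euler's identity, its $N$-component $g$ is $O(\|x\|^{d+2}+\|x\|^d\|\xi\|)$. Block elimination gives

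$$y^+-\lambda y=S^{-1}(g-CA^{-1}f),\qquad \xi^+=A^{-1}\big(f-B(y^+-\lambda y)\big).$$

Thus, for some $K$,

$$\|x^+-\lambda x\|\le K(\|x\|^2+\|\xi\|),\qquad\|\xi^+\|\le K\|x\|^2.\tag{3.3}$$

Take $x_0\in W(M,\rho,\eta)$, and set $\epsilon_l=\|x_{l+1}-\lambda x_l\|/\|x_l\|$ and $\sigma=(1+\lambda)/2$. Suppose that $x_0,\dots,x_i\in W_0$ and that $\epsilon_l\le(1-\lambda)/2$ for $l<i$. Then $\|x_l\|/4\le\|x_{l+1}\|\le\sigma\|x_l\|$ for $l<i$. So (3.3) yields

$$\epsilon_0\le K(\rho+\eta),\qquad \epsilon_l\le K'\rho\,\sigma^{l-1}\quad(1\le l\le i),$$

where $K'$ depends only on $K$. At step $l$ the unit vector $x_l/\|x_l\|$ moves by at most $4\epsilon_l$. Its total displacement is therefore $O(\rho+\eta)$, uniformly in $i$. For small $\rho,\eta$ it follows that $\epsilon_i\le(1-\lambda)/2$ and $x_{i+1}\in W_0$. The induction continues, $\epsilon_i\to0$, and (3.2) follows. □

## 4. Consequences of the invertibility of $F'(x)$.

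A subspace carrying a cone of invertibility need not be regular (Example 2 in § 8). What passes from $F$ to $Q$ is local injectivity. We use a topological version of Hurwitz's theorem on limits of univalent functions, of a kind familiar in the theory of quasiregular maps.

**LEMMA 4.1.** *Let $U\subset\mathbb R^n$ be open, and let $g_t:U\to\mathbb R^n$ be local diffeomorphisms converging uniformly, as $t\to0^+$, to a finite-to-one map $Q$. Then $Q$ is locally injective.*

*Proof.* Fix $u\in U$. Choose a ball $V$ about $u$ with $\overline V\subset U$, and $\delta>0$, such that $|Q-Q(u)|\ge3\delta$ on $\partial V$. Let $\Delta$ be the open ball of radius $2\delta$ about $Q(u)$. Let $V_1\subset V$ be a ball about $u$ on which $|Q-Q(u)|<\delta$.

When $\sup|g_t-Q|<\delta$, the set $g_t(\partial V)$ misses $\Delta$. Hence $g_t:V\cap g_t^{-1}(\Delta)\to\Delta$ is a proper local diffeomorphism, and so a covering. Since $\Delta$ is simply connected, this map is injective on each component of its domain. One component contains $V_1$, so $g_t$ is injective on $V_1$.

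Suppose that $Q(a)=Q(b)=z$ for distinct $a,b\in V_1$. Choose a ball $V_2$ about $a$ with $\overline{V_2}\subset V_1\setminus\{b\}$ and with $|Q-z|\ge3\delta'>0$ on $\partial V_2$. Let $\Delta'$ be the open ball of radius $2\delta'$ about $z$. For small $t$, $\Delta'$ contains $g_t(a)$ and $g_t(b)$ and misses $g_t(\partial V_2)$. Then $g_t(V_2)\cap\Delta'$ is nonempty, open and closed in $\Delta'$. It therefore contains $g_t(b)$, contradicting injectivity on $V_1$. □

**THEOREM 4.2.** *Let the root have order $d$ and nondegenerate leading form $Q$. If $M$ carries a cone of invertibility, then $Q$ is injective on a neighborhood in $N$ of each nonzero point of $M$.*

*Proof.* We use the Lyapunov–Schmidt reduction. The implicit function theorem solves $P_XF(\xi+y)=0$ by $\xi=\varphi(y)=O(|y|^2)$. The map $g(y)=P_NF(\varphi(y)+y)$ satisfies

$$g(y)=Q(y)+O(|y|^{d+2}),\qquad g'(y)=S(\varphi(y)+y).$$

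Let $U$ be a sufficiently small neighborhood in $N$ of the unit sphere of $M$. For all small $t>0$ and all $y\in U$, the point $\varphi(ty)+ty$ lies in the given cone. Thus the maps $g_t(y)=t^{-d-1}g(ty)$ are local diffeomorphisms on $U$, and they converge uniformly to $Q$. Lemma 4.1 and homogeneity complete the proof. □

When $d=1$, the form $Q$ is quadratic and

$$Q(u+v)-Q(u-v)=2Q'(u)v.\tag{4.3}$$

A quadratic $Q$ is therefore locally injective at $u$ only if $Q'(u)$ is invertible. Together with Theorems 3.1 and 4.2, this proves the following.

**COROLLARY 4.4.** *At a root of order one with nondegenerate leading form, the following are equivalent: $M$ is regular; $M$ carries a cone of convergence; $M$ carries a cone of invertibility.*

For such roots the hypotheses of Theorems 5.1 and 5.21 of [3] are thus necessary as well as sufficient.

## 5. The case of odd $d$.

In this case $Q(-y)=Q(y)$, and this symmetry is the source of the obstruction. We use two results from topology.

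**(A)** (Adams [1, Theorem 1.2].) There is no continuous map $\mathbb{RP}^{n+h(n)}/\mathbb{RP}^{n-1}\to S^n$ whose restriction to $\mathbb{RP}^n/\mathbb{RP}^{n-1}=S^n$ has degree one.

**(B)** ([10, § 11].) If $k$ is a power of two, then $\mathbb{RP}^k$ has no smooth embedding in $\mathbb R^{2k-1}$.

Let $\mathbb B^n$ denote the closed unit ball of $\mathbb R^n$.

**LEMMA 5.1.** *Let $\psi:S^{r-1}\times\mathbb B^n\to\mathbb R^n$ be continuous, with $\psi(u,0)=0$ and $\psi(-u,-v)=\psi(u,v)$. If each $\psi(u,\cdot)$ is injective, then $r\le h(n)$.*

*Proof.* Otherwise we may restrict $\psi$ and assume $r=h(n)+1$. The map

$$(u,v)\mapsto\big[\,v:\sqrt{1-|v|^2}\,u\,\big]$$

exhibits $T=\mathbb{RP}^{n+r-1}/\mathbb{RP}^{n-1}$ as a quotient of $S^{r-1}\times\mathbb B^n$. It identifies $(u,v)$ with $(-u,-v)$, collapses the set $|v|=1$ to a point, and makes no other identification.

By compactness, $|\psi|\ge\delta>0$ where $|v|=1$. So $\psi$ induces a continuous map

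$$T\to\mathbb R^n/\{z:|z|\ge\delta\}=S^n.$$

Fixing $u=e_1$ gives the subspace $\mathbb{RP}^n/\mathbb{RP}^{n-1}$. On it the value $0$ has exactly one preimage, near which the map is a homeomorphism by invariance of domain. The restriction thus has degree $\pm1$. After a reflection if necessary, this contradicts (A). □

The next lemma extends the classical covering argument for the restriction $n\le2$.

**LEMMA 5.2.** *Let $n\ge3$, and let $Q:\mathbb R^n\to\mathbb R^n$ be a nondegenerate homogeneous polynomial map of even degree. The set $\Gamma$ of points where $Q$ is not locally injective has dimension at least $n-2$.*

*Proof.* Homogeneity and nondegeneracy give $Q^{-1}(0)=\{0\}$, so $Q$ is proper. The sets $\Gamma$, $Z=Q(\Gamma)$ and $Q^{-1}(Z)$ are closed and semialgebraic. They have equal dimension because $Q$ is finite-to-one.

If this dimension is at most $n-3$, their complements are connected and simply connected, by general position. The map $Q:\mathbb R^n\setminus Q^{-1}(Z)\to\mathbb R^n\setminus Z$ is a proper local homeomorphism. It is then a covering, and hence injective. But its domain is symmetric about the origin and $Q$ is even, a contradiction. □

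**THEOREM 5.3.** *Let $d$ be odd, and let $Q:N\to N$ be a homogeneous polynomial map of degree $d+1$. Suppose $Q$ is locally injective at every nonzero point of a subspace $M$ of dimension $r$. Then*

(a) *$r\le h(n)$;*

(b) *$r\le n-1$ if $n\ge3$;*

(c) *$r\le n/2$ if $d=1$ and $n=4,8$ or $16$.*

*Proof.* (a) By compactness there is $\epsilon>0$ such that $Q$ is injective on the closed ball of radius $\epsilon$ about each unit vector $u\in M$. Apply Lemma 5.1 to $\psi(u,v)=Q(u+\epsilon v)-Q(u)$.

(b) Suppose $M=N$. Then $Q$ vanishes on no ray, so it is proper. Its fibers are compact and discrete, hence finite. Since $\Gamma=\{0\}$, this contradicts Lemma 5.2.

(c) We use Hopf's embedding [8]. Put $k=n/2$. If (c) fails, we may shrink $M$ so that $r=k+1$. By (4.3), $M$ is regular. Consider

$$\mathbb{RP}^k\to S^{2k-1},\qquad [u]\mapsto Q(u)/|Q(u)|,\quad u\in M\setminus\{0\}.$$

Since $Q'(u)u=2Q(u)$, the vector $Q'(u)v$ is parallel to $Q(u)$ only if $v$ is parallel to $u$. So the map is an immersion.

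If $[a]$ and $[b]$ have the same image, rescale so that $Q(a)=Q(b)$. Then (4.3) gives $Q'(a+b)(a-b)=0$, whence $a=\pm b$. The map is therefore an embedding. It omits a point because $k<2k-1$, and stereographic projection contradicts (B). □

For odd $d$, $n\ge3$ and nondegenerate $Q$, Theorem 4.2 and Lemma 5.2 also show that the lines carrying no cone of invertibility contain a set of codimension at most two in $N$. We now arrange for a subspace of the largest permitted dimension to miss this set.

## 6. Regular subspaces of largest dimension.

By the Hurwitz–Radon theorem [12], for each $r\le h(n)$ there is a linear map $L$ from $\mathbb R^r$ to the real $n\times n$ matrices such that

$$|L(u)y|=|u|\,|y|,\qquad L(u)^TL(v)+L(v)^TL(u)=2\langle u,v\rangle I.\tag{6.1}$$

The derivative of a quadratic map must satisfy $Q'(u)v=Q'(v)u$, so we symmetrize $L$. This can create singular matrices, but only at equality cases of a norm inequality. General position removes those cases.

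**THEOREM 6.2.** *Let $r\le h(n)$ and $2r\le n+1$. For almost every linear isometry $J:\mathbb R^r\to\mathbb R^n$, the subspace $M=J\mathbb R^r$ is regular for the quadratic map*

$$Q(y)=L(J^Ty)\,y.\tag{6.3}$$

*Proof.* Suppose that $u\in\mathbb R^r$ and $w\in\mathbb R^n$ are unit vectors with

$$Q'(Ju)w=L(u)w+L(J^Tw)Ju=0.$$

The two terms have norms $1$ and $|J^Tw|$. Hence $|J^Tw|=1$, which forces $w=Jv$ for a unit vector $v$. Multiplying by $L(u)^T$, we obtain

$$Jv=-\Omega\,Ju,\qquad \Omega=L(u)^TL(v).\tag{6.4}$$

Take the inner product with $Ju$ and use (6.1). This gives $\langle u,v\rangle=-\langle u,v\rangle$, so $u\perp v$. In particular the case $r=1$ is proved.

Let $r\ge2$. For orthonormal $u,v$ the matrix $\Omega$ is orthogonal and skew, so (6.4) also gives $Ju=\Omega Jv$. Rotate the pair to

$$u'=u\cos\tau+v\sin\tau,\qquad v'=-u\sin\tau+v\cos\tau.$$

By (6.1), $L(u')^TL(v')=\Omega$, and so (6.4) holds for $(u',v')$ too. We may therefore assume $u\perp e_1$. Orthonormal pairs with this property form a manifold of dimension $2r-4$.

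Fix such a pair. An isometry $J$ is specified by choosing $Ju$, then $Jv$ in the $(n-2)$-sphere orthogonal to $Ju$, and then the restriction of $J$ to $\{u,v\}^\perp$. Condition (6.4) prescribes the second choice smoothly and leaves the others free. Thus, if $\nu$ is the dimension of the manifold of isometries, the triples $(u,v,J)$ satisfying (6.4) form a manifold of dimension

$$\nu+(2r-4)-(n-2)<\nu.$$

Its image under $(u,v,J)\mapsto J$ has measure zero. For every $J$ outside that image, $M$ is regular. □

In higher degree the embedding obstruction (B) no longer applies, and an immersion suffices. We use the following result.

**(C)** (Phillips [11].) Let $Y,Z$ be smooth manifolds, where $Z$ has no compact component. If there is a continuous vector bundle map $TZ\to TY$ that is surjective on every fiber, then there is a smooth submersion $Z\to Y$.

**THEOREM 6.5.** *Let $1\le r\le\min(h(n),n-1)$. For all sufficiently large odd $d$, some homogeneous polynomial map $\mathbb R^n\to\mathbb R^n$ of degree $d+1$ has a regular subspace of dimension $r$.*

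*Proof.* Let $M=\mathbb R^r\subset\mathbb R^n$, with orthogonal projection $P_M$. Put

$$Z=\{[y]\in\mathbb{RP}^{n-1}:P_My\ne0\}.$$

This is a proper open subset of a connected manifold, so it has no compact component. For unit $y$ with $[y]\in Z$, set $a=P_My/|P_My|$. The rule

$$(y,v)\mapsto(L(a)y,\ L(a)v),\qquad v\perp y,$$

is unchanged when $(y,v)$ is replaced by $(-y,-v)$. It defines a bundle map $TZ\to TS^{n-1}$ that is bijective on fibers. By (C) there is an even local diffeomorphism $f$ from $\{y\in S^{n-1}:P_My\neq0\}$ to $S^{n-1}$.

For each unit $u\in M$, the vector $f(u)$ and the range of the tangential derivative of $f$ at $u$ together span $\mathbb R^n$. This property is stable under $C^1$ approximation near the unit sphere of $M$. By the Weierstrass theorem, followed by taking the even part, some even polynomial map $p$ has the same property.

For any even $d+1\ge\deg p$, multiply the homogeneous parts of $p$ by powers of $|y|^2$ to obtain a form $Q$ of degree $d+1$ that equals $p$ on $S^{n-1}$. Since $Q'(u)u=(d+1)p(u)$, the map $Q'(u)$ is onto for each unit $u\in M$. □

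*Proof of Theorem 2.5.* The upper bounds for odd $d$ follow from Theorem 5.3. Its hypothesis is supplied by Theorem 4.2 for either kind of cone, and by the inverse function theorem for regular subspaces.

For the lower bounds it suffices to construct regular subspaces. Indeed, regularity of $M$ is an open condition on the coefficients of $Q$, so a small perturbation makes $Q$ nondegenerate. Theorem 3.1 then applies to every $F$ with that leading form.

For even $d$, take $Q(y)=|y|^dy$ and $M=N$.

For $d=1$, Theorem 6.2 gives dimension $\min(h(n),\lfloor(n+1)/2\rfloor)$. Write $n=2^em$ with $m$ odd. By (1.3), $h(n)\le\min(2^e,2e+2)$. So the dimension obtained is $h(n)$ when $n=1$, $m\ge3$ or $e\ge5$. For $n=4,8,16$ it is $n/2$. For $n=2$, the map $z\mapsto z^2$ on $\mathbb C$ gives $h(2)=2$.

If $M$ is regular for a quadratic $Q$, it is regular for $|y|^{d-1}Q(y)$ for every odd $d$. This is because the derivative at a unit vector $u$ is

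$$Q'(u)\Big(I+\frac{d-1}2\,uu^T\Big).$$

Finally, Theorem 6.5 gives the assertion for large odd $d$. □

## 7. The leading Schur complement.

We now drop (2.2) and take $F$ of class $C^\infty$. Let $\bar B,\bar C,\bar D$ be the lowest nonzero homogeneous terms of the restrictions of $B,C,D$ to $N$. Denote their degrees by $\bar b,\bar c,\bar d$, with the value $\infty$ if there is no such term. Assume that $s=\min(\bar d,\bar b+\bar c)$ is finite.

The operator $H(y)$ of [3, (3.10)] is the part of $\bar D-\bar C\bar B$ of degree $s$. Lemma 3.11 of [3] assumes that $H(y)$ is invertible for all $y\ne0$, and gives a region of invertibility of the form $\|\xi\|\le\theta|y|^m$.

When $\bar d<\bar b+\bar c$, the operator $H$ is the derivative of a homogeneous polynomial map. The bounds of Theorem 2.5 for regular subspaces then apply to it. In the other cases $H$ need not be a derivative, and the three exceptional dimensions disappear.

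**THEOREM 7.1.** *Let $s\ge3$ be odd. Over all $F$ with $\dim N=n$ and $H$ of degree $s$, the largest dimension of a subspace $M$ such that $H$ is invertible on $M\setminus\{0\}$ is $h(n)$.*

*Proof.* The upper bound is Lemma 5.1 with $\psi(u,v)=H(u)v$.

For equality, let $M=\mathbb R^{h(n)}\subseteq N=\mathbb R^n$ and $X=\mathbb R^n$. With $L$ as in (6.1), define

$$F(\xi,y)=\big(\xi+p(y),\ L(P_My)\,\xi\big),\qquad p(y)=|y|^{s-1}y.\tag{7.2}$$

Here $\bar b=s-1$, $\bar c=1$, and $D$ vanishes on $N$. Hence $H(y)=-L(P_My)p'(y)$, which is invertible whenever $P_My\ne0$. □

If a finite $\bar d$ is wanted, one may add a form in $y$ of degree $s+2$ to the second component of (7.2). This does not change $H$.

**COROLLARY 7.3.** *There is an $F$ with $\dim N=n$ whose operator $H$ has degree $s$ and is invertible on all of $N\setminus\{0\}$ exactly in the following cases: $s$ is even; $s=1$ and $n\le2$; $s\ge3$ is odd and $n\in\{1,2,4,8\}$.*

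*Proof.* For even $s$, take $F(y)=|y|^sy$. If $s=1$, then $\bar d<\bar b+\bar c$ and Theorem 2.5 applies. In the remaining case use Theorem 7.1, noting that $h(n)=n$ exactly for $n=1,2,4,8$. □

The convergence theorems of [3] do not cover (7.2), so we verify convergence directly.

**THEOREM 7.4.** *Let $F$ be given by (7.2) with $s\ge5$ odd. There is $\theta_*>0$ such that Newton's method converges to $0$ from every point with*

$$y\ne0,\qquad |P_My|\ge\tfrac34|y|,\qquad|\xi|\le\theta_*|y|^s,$$

*and $|y_{i+1}|/|y_i|\to(s-1)/s$.*

*Proof.* Suppose that $|P_My|\ge|y|/2>0$ and $\theta=|\xi|/|y|^s\le1/4$. We use the inequality $|p'(y)v|\ge|y|^{s-1}|v|$.

A null vector $(\alpha,v)$ of $F'(\xi,y)$ satisfies $\alpha=-p'(y)v$ and

$$|P_My|\,|\alpha|\le|v|\,|\xi|\le\theta|y|\,|\alpha|.$$

It is therefore zero, and the Newton step is defined.

Put $\lambda=(s-1)/s$ and $y^+=\lambda y+v$. Since $p'(y)y=sp(y)$, the Newton equations become

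$$\xi^+=-p'(y)v,\qquad L(P_My)(\xi^+-\xi/s)=-L(P_Mv)\xi.$$

Hence $|\xi^+-\xi/s|\le2\theta|\xi^+|$. It follows that

$$|\xi^+|\le\frac{|\xi|}{s(1-2\theta)},\qquad |v|\le\theta|y|,\qquad \theta^+\le\frac{\theta}{s(1-2\theta)(\lambda-\theta)^s}.\tag{7.5}$$

As $\theta\to0$, the factor multiplying $\theta$ in the last bound tends to $s^{s-1}/(s-1)^s<e/(s-1)<1$. For small $\theta_*$, the numbers $\theta_i$ therefore decrease geometrically as long as $|P_My_i|\ge|y_i|/2$. By (7.5) the total displacement of $y_i/|y_i|$ is then $O(\theta_*)$, so this inequality persists by induction. Finally, $|y_{i+1}-\lambda y_i|\le\theta_i|y_i|$ gives convergence and the stated rate. □

## 8. Examples.

Table 1 lists some of the dimensions given by Theorems 2.5 and 7.1.

**TABLE 1.**

| $n$ | 1 | 2 | 3 | 4 | 6 | 8 | 12 | 16 | 24 | 32 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\mu(n,1)$ | 1 | 2 | 1 | 2 | 2 | 4 | 4 | 8 | 8 | 10 |
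| $\mu(n,d)$, $d$ odd and large | 1 | 2 | 1 | 3 | 2 | 7 | 4 | 9 | 8 | 10 |
| $H$ of odd degree $s\ge3$ | 1 | 2 | 1 | 4 | 2 | 8 | 4 | 9 | 8 | 10 |

*Example* 1 (Theorem 2.5, $n=8$, $d=1$). On $\mathbb C^4=\mathbb R^8$ let

$$Q(a,b,p,q)=\big(\tfrac12a^2+\bar bp,\ \ ab,\ \ \tfrac12b^2+\bar aq,\ \ \bar bq-\bar ap\big).$$

At points of $M=\{p=q=0\}$ the derivative is complex linear, with

$$\det\begin{pmatrix}a&0&\bar b&0\\ b&a&0&0\\0&b&0&\bar a\\0&0&-\bar a&\bar b\end{pmatrix}=|a|^4+|b|^4.$$

At any first order root whose leading form is sufficiently near $Q$, Newton's method thus converges with rate $1/2$ from a cone about this four-dimensional subspace. No quadratic map of $\mathbb R^8$ has a regular subspace of dimension five.

*Example* 2 (Corollary 4.4 does not extend to $d=3$). On $\mathbb R^2$ let

$$F(t,z)=(t^4,\ tz^3+z^4+t^5z).$$

The leading form $(t^4,\ tz^3+z^4)$ is nondegenerate, and its derivative is singular on the $t$-axis. Nevertheless,

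$$\det F'=4t^4\big(z^2(3+4z/t)+t^4\big)>0\qquad\text{for }|z|<|t|/2.$$

The axis carries a cone of invertibility without being regular.

*Example* 3 (Theorem 4.2 needs a hypothesis on $Q$). For $n\ge2$ and $(t,z)\in\mathbb R\times\mathbb R^{n-1}$, let

$$F(t,z)=\big(|z|^2+t^3+t|z|^2,\ \ (t^4+|z|^2)z\big).$$

The root has order one, with degenerate leading form $(|z|^2,0)$. Away from the origin the lower right block of $F'$ is positive definite. Its Schur complement is

$$3t^2+|z|^2-\frac{8(1+t)t^3|z|^2}{t^4+3|z|^2}\ \ge\ t^2+|z|^2\qquad(|t|\le\tfrac12).$$

So $F'$ is invertible on a punctured ball in every dimension. We do not know whether the bounds for cones in Theorem 2.5 remain true under the weaker assumption $\det Q'\not\equiv0$.

*Example* 4 (Theorem 7.4). Let $\xi,y$ be quaternions or octonions, and put

$$F(\xi,y)=(\xi+|y|^4y,\ \ y\xi).$$

Then $H$ has degree five and is invertible in every null direction. For small $\theta_*$, Newton's method converges with rate $4/5$ from the region $|\xi|\le\theta_*|y|^5$, $y\ne0$. This region surrounds the entire null space, which has dimension 4 or 8.
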